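# Latent Cardinalities of Partially Observed Polytrees: A Doubly Exponential Gap between Regularity and Equivalence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*A latent node of a tree model can be cut down to its regular cardinality without losing any observed distribution. Chen, Kočka and Zhang (2005) extended regularization to polytrees and proved that it preserves effective dimension. We determine how far it is from preserving the distributions. Let $F(r)$ be the least number of states that always suffices, for exact representation on the same graph, at a latent node that regularization leaves with at most $r$ states. We prove that $\frac12(r-2)!\le\log_2F(r)\le2(r-2)!$ for every $r\ge2$. The lower bound already holds on sufficiently long paths in which binary observed nodes alternate with latent roots. On such a path with $n$ observed nodes, the $k$-th latent node needs $\Theta(kn)$ states when $n$ is large and $(1+\eta)\log\log n/\log\log\log n\le k\le n/2$, for any fixed $\eta>0$, although $k+1$ states give the full effective dimension.*

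**Keywords:** Polytree models; Latent nodes; Regularity; Effective dimension; Zonotopes

## 1. Introduction

To learn a Bayesian network with latent variables, one must decide how many states each latent variable has. For trees the search has a natural limit. A latent node never needs more states than the product of the cardinalities of its neighbors with the largest factor omitted. Models that respect this bound are called *regular*, and every tree represents the same distributions as a regular one (Zhang, 2004).

Chen, Kočka and Zhang (2005) found the corresponding bound for polytrees. Their decomposition of effective dimension applies to regular polytrees, and their Proposition 3 covers the others by showing that regularization does not change the effective dimension. They describe the regularized polytree as equivalent to the original. Equality of dimensions is what they prove and all that their theorems need, and the proof passes through parameters that may be negative. It is natural to ask how much their bound must be relaxed to preserve the distributions themselves.

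Some relaxation is necessary. In the Bell scenario $O_1\to C_1\leftarrow H\to C_2\leftarrow O_2$ with binary observed nodes, regularization leaves $H$ with three states, whereas four are needed (Donohue and Wolfe, 2015). A familiar indexing example, recalled in Section 4.3, needs $2^{r-1}$ states where regularization leaves $r$.

Two kinds of upper bounds are known. Rosset, Gisin and Wolfe (2018) bound the cardinality of a latent root by Carathéodory's theorem and ask how far their bound can be lowered. Unlike the regularity bound, it grows with the largest branch at the node. Evans (2018) replaces latent states by response functions. On the paths studied below, this gives successive latent nodes $2,4,16,65536,\dots$ states, a tower of twos. The situation with negative parameters is studied by Becsi and Hoban (2026).

In this paper we prove three theorems. The first shows that, in every polytree, $2^{2(r-2)!}$ states suffice at a node of regular cardinality $r\ge2$. The second shows that $2^{(r-2)!/2}$ states can be necessary, even on a path whose observed nodes are binary. Thus the regularity bound becomes a bound for equivalence only after a doubly exponential increase, whose exponent we determine within a factor of four. The third theorem shows that on long binary paths the Carathéodory bound is tight up to a constant factor at all but a few nodes near the ends.

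## 2. Background

All variables have finitely many states, and $|X|$ is the cardinality of $X$. Bold letters denote sets of variables and their joint states. Logarithms are to base 2.

### 2.1. Polytree Models

A *polytree model* $M$ consists of a directed graph with no undirected cycle, a cardinality for each node, and a division of the nodes into observed and latent ones. A *parameterization* gives each node a conditional probability table. Zero entries are allowed. The model *represents* the resulting marginal distributions of the observed nodes. Two models are *equivalent* if they represent the same distributions. Lowering a latent cardinality can only shrink the set of represented distributions.

The *family* with *head* $C$ consists of $C$ and its parents $Pa(C)$. Linking each node to the families that contain it produces a forest, the *factor graph*.

### 2.2. Regularity

Let $U$ belong to a family $f$, and let $\kappa$ assign positive integers to the other members of $f$. Put

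$$
A_{f\to U}(\kappa)=
\begin{cases}
\prod_{W\in Pa(U)}\kappa(W) & \text{if } U \text{ is the head of } f,\\[2pt]
1+(\kappa(C)-1)\prod_{Q\in Pa(C)\setminus\{U\}}\kappa(Q) & \text{if the head is } C\ne U.
\end{cases}
\tag{1}
$$

Empty products equal 1. An assignment $\kappa$ of cardinalities is *regular* if

$$
\kappa(H)\le\prod_{g\ni H,\ g\ne f}A_{g\to H}(\kappa)
\tag{2}
$$

for every latent node $H$ and every family $f\ni H$. This restates the definition of Chen et al. (2005).

*Regularization* repeatedly picks a violated inequality (2) and lowers its left side to its right side. Since (1) is nondecreasing in $\kappa$, no step goes below a regular assignment that the current one dominates. The process therefore ends at the largest regular assignment obtainable by lowering latent cardinalities. We call its value at $H$ the *regular cardinality* $r_M(H)$.

### 2.3. Threshold Sets and Zonotopes

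By Schläfli's bound (see Cover, 1965), $N$ hyperplanes through the origin divide $\mathbb R^d$ into at most

$$
R(N,d)=2\sum_{i=0}^{d-1}\binom{N-1}{i}
$$

regions. This function is nondecreasing in both arguments.

For $x\in\mathbb R^k$ write $\hat x=(x,1)$. The *rank* of a finite set $X\subset\mathbb R^k$ is the dimension of the span of the vectors $\hat x$, $x\in X$. A subset $S\subseteq X$ is a *threshold set* if some affine function is positive on $S$ and negative on $X\setminus S$. Threshold sets correspond to the regions cut out by the hyperplanes $\hat x^\perp$.

Let $\mu$ be a probability distribution with finite support $X$. Its *lift zonotope* (Koshevoy and Mosler, 1998) and its set of *generators* are

$$
Z(\mu)=\Big\{\sum_{x\in X}\phi(x)\mu(x)\hat x\ :\ 0\le\phi\le1\Big\},
\qquad
\Gamma(\mu)=\{\mu(x)\hat x: x\in X\}.
$$

Maximizing linear functions over $Z(\mu)$ shows that $S\mapsto\sum_{x\in S}\mu(x)\hat x$ is a bijection from the threshold sets of $X$ to the vertices of $Z(\mu)$. In particular, the origin is a vertex. If every point of $X$ is a vertex of the convex hull of $X$, then every generator is a vertex.

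## 3. Latent Cardinalities of Polytrees

Define $F(r)$ to be the least $N$ with the following property: whenever $H$ is a latent node of a polytree $M$ and $r_M(H)\le r$, lowering $|H|$ to $\min\{|H|,N\}$ gives an equivalent model. If regularization always gave an equivalent model, we would have $F(r)=r$.

Our running example is the *zigzag*

$$
C_1\leftarrow H_1\to C_2\leftarrow H_2\to\cdots\leftarrow H_{n-1}\to C_n ,
$$

in which the $C_i$ are binary and observed and the $H_i$ are latent. By (2), every zigzag satisfies

$$
r_M(H_k)\le\min\{k,n-k\}+1,
$$

with equality when the latent cardinalities are large.

Let $s(k,n)$ be the least $N$ such that every distribution represented by a zigzag with $n$ observed nodes is represented by one with $|H_k|\le N$. The other latent cardinalities are unrestricted. Then $s(k,n)\le F(k+1)$.

### 3.1. An Upper Bound for All Polytrees

Define $B(1)=1$ and $B(r+1)=R(B(r),r)$. The sequence begins $1,2,4,14,756$.

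**THEOREM 1.** *Let $M$ be a polytree. Lowering the cardinality of every latent node $H$ to $\min\{|H|,B(r_M(H))\}$ gives a model equivalent to $M$. Moreover, $\log B(r)\le2(r-2)!$ for $r\ge2$.*

In the running example, $H_3$ never needs more than 14 states and $H_4$ never needs more than 756, however long the zigzag is.

### 3.2. A Matching Lower Bound

**THEOREM 2.** *There is an increasing sequence of integers with $v_1=2$, $v_2=4$, $v_3=14$, $v_4\ge390$, $v_5>2\cdot10^8$ and $\log v_k\ge\frac12(k-1)!$ for all $k\ge1$, such that*

$$
s(k,n)\ge\min\{v_k,\ n-k\}\qquad(1\le k<n).
$$

Taking $n$ large gives $v_{r-1}\le F(r)\le B(r)$, which is our main result.

**COROLLARY 1.** *For every $r\ge2$,*

$$
2^{(r-2)!/2}\ \le\ F(r)\ \le\ 2^{2(r-2)!}.
$$

*Moreover, $F(2)=2$, $F(3)=4$ and $F(4)=14$.*

For example, regularization leaves $H_3$ with four states when $n=17$, but $s(3,17)=14$. In a sufficiently long zigzag it leaves $H_5$ with six states, while more than two hundred million are needed.

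The lower bounds do not depend on zero probabilities. By Theorem 1, the zigzag distributions representable with $|H_k|<s(k,n)$ form a compact set. Any zigzag that represents a distribution outside this set therefore does so on a nonempty open set of strictly positive parameters.

### 3.3. The Interior of a Zigzag

Regularity charges a latent node only for the shorter side of the zigzag. The next theorem shows that, away from the ends, equivalence charges it for the product of the two sides.

**THEOREM 3.** *For integers $0\le t<k<n$,*

$$
(t+1)\min\Big\{v_{k-t},\ \Big\lfloor\frac{n-k-1}{2}\Big\rfloor-t\Big\}\ \le\ s(k,n)\ \le\ (k+1)(n-k+1).
$$

**COROLLARY 2.** *Fix $0<\eta<1$, let $n$ be sufficiently large, and put $\lambda=\log\log n/\log\log\log n$.*

1. *If $1\le k\le(1-\eta)\lambda$, then $\frac12(k-1)!\le\log s(k,n)\le2(k-1)!$.*
2. *If $(1+\eta)\lambda\le k\le n/2$, then $s(k,n)=\Theta(kn)$, with constants depending only on $\eta$.*

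**Proof:** In the first case $(k-1)!\le(\log n)^{1-\eta}$, so Theorems 1 and 2 give the result. In the second case take $t=\lfloor\eta k/4\rfloor$. Then $k-t\ge(1+\eta/2)\lambda$, and Stirling's formula gives $v_{k-t}\ge n$. The lower bound in Theorem 3 is then at least $(\eta k/4)(n/8-1)$. Q.E.D.

## 4. Proof of Theorem 1

We replace the states of a latent node by response functions, as Evans (2018) does, but keep only those that give vertices of certain polytopes. Regularity controls the dimensions of these polytopes. Connected components can be treated separately, so we assume that $M$ is connected.

### 4.1. Properties of the Bound

**LEMMA 1.**

(a) *$B(r+1)\ge2B(r)$ for $r\ge1$, and $B(r+1)\ge B(r)^2$ for $r\ge4$.*

(b) *$B(a)B(b)\le B(ab)$ for $a,b\ge1$.*

(c) *$\binom{B(a)}2B(b)\le B((a-1)b)$ for $a,b\ge2$.*

(d) *$\log B(r)\le2(r-2)!$ for $r\ge2$, and $\log B(r)\le1.6\,(r-2)!$ for $r\ge5$.*

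**Proof:** Part (a) follows from the initial values and from $R(N,4)=2N+2\binom N3\ge N^2$ for $N\ge4$.

For (b) we may assume $2\le a\le b$. By (a) and the initial values, $B(a)B(b)\le B(b)^2\le B(b+2)\le B(ab)$.

Part (c) is an equality for $a=2$. For $a=3$ it reads $6B(b)\le B(2b)$, which is $12\le14$ for $b=2$ and follows from (a) for $b\ge3$. For $a\ge4$ put $d=\max\{a+1,b\}$. By (a), the left side is at most $B(d)^2\le B(d+1)$, and $d+1\le(a-1)b$.

For (d), note that $R(N,3)\le N^2$ and $R(N,d+1)\le N\,R(N,d)$ for $N\ge2$. Hence $B(r+1)\le B(r)^{r-1}$ for $r\ge3$, so $\log B(r)/(r-2)!$ is nonincreasing from $r=3$ on. Now use $B(2)=2$, $B(3)=4$ and $B(5)<2^{9.6}$. Q.E.D.

### 4.2. Ranks of Messages

Define numbers on the links of the factor graph, recursively from its leaves. For a node $U$ and families $f,g$ containing it, let

$$
\alpha_{g\to U}=A_{g\to U}\big((\rho_{W\to g})_{W\in g\setminus\{U\}}\big),
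\qquad
\rho_{U\to f}=
\begin{cases}
|U| & U\text{ observed},\\
\min\big\{|U|,\ \prod_{g\ne f}\alpha_{g\to U}\big\} & U\text{ latent}.
\end{cases}
$$

These numbers always refer to the original model $M$.

**LEMMA 2.** *Every latent node $H$ lies in a family $f$ with $\rho_{H\to f}\le r_M(H)$.*

**Proof:** Put $\kappa(U)=\min_f\rho_{U\to f}$. Then $\kappa(U)\le|U|$, with equality for observed nodes. By the maximality of $r_M$, it suffices to show that $\kappa$ is regular. We claim that for every latent $H$ and every family $g\ni H$,

$$
A_{g\to H}(\kappa)\ge\min\{\alpha_{g\to H},\kappa(H)\}.
\tag{3}
$$

We may assume that both numbers on the right are at least 2. Then the head $C$ of $g$ satisfies $\rho_{C\to g}\ge2$, whether or not $C=H$. When the number assigned to the head is at least 2, expression (1) is at least each of its arguments. Thus $\alpha_{g\to W}\ge\rho_{H\to g}\ge\kappa(H)$ for all $W\in g\setminus\{H\}$. The definition of $\rho$ now gives

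$$
\kappa(W)\ge\min\{\rho_{W\to g},\kappa(H)\}.
$$

In particular $\kappa(C)\ge2$. Either $\kappa(W)=\rho_{W\to g}$ for all these $W$, or $\kappa(W)\ge\kappa(H)$ for one of them. Both alternatives imply (3).

By (3), the right side of (2) is at least $\min\{\prod_{g\ne f}\alpha_{g\to H},\kappa(H)\}=\kappa(H)$. Q.E.D.

Now fix a parameterization of $M$, possibly with lowered latent cardinalities. We use the messages of belief propagation (Pearl, 1988), regarded as vectors indexed by the possible evidence:

$$
m_{U\to f}(u)=\bigotimes_{g\ni U,\ g\ne f}m_{g\to U}(u),
\qquad
m_{g\to U}(u)=\sum_{\mathbf w}P_g(u,\mathbf w)\bigotimes_{W\in g\setminus\{U\}}m_{W\to g}(w).
$$

Here $P_g$ is the table of the head of $g$, and $\mathbf w$ runs over the states of $g\setminus\{U\}$. If $U$ is observed, $m_{U\to f}(u)$ has the indicator vector of $u$ as an additional factor.

For any latent $U$, the observed distribution is $\sum_u\bigotimes_{g\ni U}m_{g\to U}(u)$. If $C$ is the head of $g$, then $m_{C\to g}(c)$ is a conditional distribution given $C=c$, so its entries sum to 1.

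Suppose $g\ni U$ has head $C\ne U$. Let $\mathbf Q$ be the other parents of $C$, and write $m_{\mathbf Q}(\mathbf q)$ for the tensor product of their messages to $g$. Every vector $m_{g\to U}(u)$ lies in the Minkowski sum

$$
K_{g\to U}=\sum_{\mathbf q}\operatorname{conv}\{m_{C\to g}(c)\otimes m_{\mathbf Q}(\mathbf q): c\text{ a state of }C\}.
$$

**LEMMA 3.** *The vectors $m_{U\to f}(u)$ span at most $\rho_{U\to f}$ dimensions, the vectors $m_{g\to U}(u)$ span at most $\alpha_{g\to U}$ dimensions, and $\dim K_{g\to U}\le\alpha_{g\to U}-1$.*

**Proof:** Use induction along the recursion. Dimensions multiply under tensor products, and $U$ has at most $|U|$ states. This handles $m_{U\to f}$, and also $m_{g\to U}$ when $U$ is the head of $g$.

In the remaining case the vectors $m_{C\to g}(c)$ have entry sum 1, so their differences span at most $\rho_{C\to g}-1$ dimensions. The direction space of $K_{g\to U}$ is spanned by the vectors

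$$
\big(m_{C\to g}(c)-m_{C\to g}(c')\big)\otimes m_{\mathbf Q}(\mathbf q).
\tag{4}
$$

Its dimension is at most $(\rho_{C\to g}-1)\prod_Q\rho_{Q\to g}=\alpha_{g\to U}-1$. The linear span of $K_{g\to U}$ has at most one more dimension. Q.E.D.

### 4.3. Proof of Theorem 1

By Lemmas 1(d) and 2, it suffices to prove the following claim and apply it to each latent node in turn.

**Claim:** Let $U$ be latent and $f\ni U$. Any parameterization as above can be changed into one with $|U|\le B(\rho_{U\to f})$, without altering the observed distribution or raising any cardinality.

We use induction on the number of families that remain connected to $U$ when its link to $f$ is removed. By the induction hypothesis, we may assume that $|W|\le B(\rho_{W\to g})$ for every family $g\ne f$ containing $U$ and every $W\in g\setminus\{U\}$. For observed $W$ this holds because $B(r)\ge r$. If now $|U|\le B(\rho_{U\to f})$, we are done. Otherwise $\rho_{U\to f}=\prod_{g\ne f}\alpha_{g\to U}$.

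*Counting vertices.* Let $\mathcal G$ be the set of families $g\ne f$ whose head is a child of $U$. We show that $K_{g\to U}$ has at most $B(\alpha)$ vertices for $g\in\mathcal G$, where $\alpha=\alpha_{g\to U}$.

Put $a=\rho_{C\to g}$ and $b=\prod_Q\rho_{Q\to g}$, so that $\alpha=1+(a-1)b$. We have $|C|\le B(a)$, and $\mathbf Q$ has at most $B(b)$ states by Lemma 1(b). If $a=1$, the polytope is a point. If $b=1$, it has at most $B(a)=B(\alpha)$ vertices.

Otherwise, Lemma 1(c) shows that there are at most $B(\alpha-1)$ nonzero vectors (4), up to sign. Every vertex uniquely maximizes a linear function that vanishes on none of them, and the signs of the function on these vectors determine the vertex. By Lemma 3 there are at most $R(B(\alpha-1),\alpha-1)=B(\alpha)$ such sign patterns.

*Replacing the states.* Each vertex $y$ of $K_{g\to U}$ has the form

$$
y=\sum_{\mathbf q}m_{C\to g}(\sigma_y(\mathbf q))\otimes m_{\mathbf Q}(\mathbf q)
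$$

for some function $\sigma_y$. Write $m_{g\to U}(u)=\sum_y\beta_g(y\mid u)\,y$ as a convex combination of vertices. For a tuple of vertices $\mathbf y=(y_g)_{g\in\mathcal G}$ and a state $\mathbf p$ of $Pa(U)$, define

$$
\tilde P(u,\mathbf y\mid\mathbf p)=P(u\mid\mathbf p)\prod_{g\in\mathcal G}\beta_g(y_g\mid u).
$$

There are two cases.

1. If $U$ is the head of $f$, its new state is $\mathbf y$, drawn from $\tilde P(\mathbf y\mid\mathbf p)$.
2. If the head of $f$ is a child $C^*$, the new state is $(\mathbf p,\mathbf y)$. The node copies the state of its parents and draws $\mathbf y$ as before. The new table of $C^*$ is the average of the old one over $u$, with weights $\tilde P(u\mid\mathbf p,\mathbf y)$. These weights are arbitrary if $\tilde P(\mathbf y\mid\mathbf p)=0$.

In both cases the head of each $g\in\mathcal G$ takes the value $\sigma_{y_g}(\mathbf q)$, so the new message from $g$ is $y_g$. Let $m_{Pa(U)}(\mathbf p)$ be the tensor product of the messages from the parents of $U$ to the family with head $U$. In case 1, the old and new observed distributions both equal

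$$
\sum_{\mathbf p,u,\mathbf y}\tilde P(u,\mathbf y\mid\mathbf p)\ m_{Pa(U)}(\mathbf p)\otimes\bigotimes_{g\in\mathcal G}y_g .
$$

In case 2 they both equal this sum with the old message $m_{f\to U}(u)$ as an additional factor.

If the family $g$ with head $U$ differs from $f$, there are at most $B(\alpha_{g\to U})$ states $\mathbf p$, by Lemma 1(b). In either case the number of new states is at most $\prod_{g\ne f}B(\alpha_{g\to U})\le B(\rho_{U\to f})$. This proves the claim. Q.E.D.

**Remark:** If no two latent nodes share a child, the same proof works with $2^{r-1}$ in place of $B(r)$. Indeed $\mathbf Q$ is then observed, so $K_{g\to U}$ has at most $|C|^b\le2^{(a-1)b}$ vertices. The indexing example shows that this bound is exact. In $O_1\leftarrow H\to C\leftarrow O_2$, let $O_1$ be a uniform string of $r-1$ bits, $O_2$ a uniform position, and $C$ the bit at that position. The regular cardinality of $H$ is $r$, but no state of $H$ can be compatible with two strings. The doubly exponential growth is therefore caused by latent nodes with a common child.

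## 5. Proof of Theorem 2

We first describe the left part of a zigzag by a sequence of zonotopes. We then show that the right part can force their vertices to occur as latent states. Finally we count the vertices.

### 5.1. Towers

Add a dummy parent $H_0$ of $C_1$ with a single state. The *profile* of a state $h$ of $H_k$ is

$$
\pi_k(h)=\big(P(C_l=\dots=C_k=1\mid H_k=h)\big)_{l=1}^{k}\in\mathbb R^k .
$$

It is computed from the tables, so it is defined even when $P(h)=0$. Independence of the latent roots gives

$$
\pi_{k+1}(h')=\sum_hP(C_{k+1}=1\mid h,h')\,P(h)\,\hat\pi_k(h).
\tag{5}
$$

A *tower* is a sequence $\mu_0,\dots,\mu_k$, where $\mu_i$ is a finitely supported probability distribution on $\mathbb R^i$ and $\operatorname{supp}\mu_{i+1}\subseteq Z(\mu_i)$. By (5), the distributions of the profiles $\pi_i(H_i)$ form a tower. Conversely, every tower arises in this way: take $\operatorname{supp}\mu_i$ as the states of $H_i$, and use the coefficients $\phi$ in the definition of $Z(\mu_i)$ as the table of $C_{i+1}$.

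The next lemma uses distant observed nodes as if they selected a state of $H_{k+1}$. Fritz (2012) used outer observed nodes in a similar way to embed Bell scenarios in networks.

**LEMMA 4.** *Let $1\le k<n$, let $\mu_0,\dots,\mu_k$ be a tower, and let $Y\subseteq Z(\mu_k)$ be a nonempty set of at most $n-k$ points. Then there is a tower $\mu'_0,\dots,\mu'_k$ with $Y\subseteq Z(\mu'_k)$ and $|\operatorname{supp}\mu'_k|\le s(k,n)$.*

**Proof:** Put $m=n-k$ and list $Y$ as $y_1,\dots,y_m$, with repetitions if necessary. Realize the tower by tables for $H_1,\dots,H_k$ and $C_1,\dots,C_k$. Write $y_i=\sum_h\phi_i(h)P(h)\hat\pi_k(h)$ with $0\le\phi_i\le1$. We complete the parameterization using a number $0<\delta<1$.

If $m=1$, let $P(C_n=1\mid h)=\phi_1(h)$. Otherwise give $H_{k+1},\dots,H_{n-1}$ the states $1,\dots,m$, and set

$$
P(C_{k+1}=1\mid H_k=h,\ H_{k+1}=u)=\phi_u(h).
$$

Let $\omega_i(u)$ equal 1 if $u=i$ and $\delta$ otherwise. Give $H_{k+1}$ the distribution proportional to $\omega_1$, and make the later latent nodes uniform. For $2\le i\le m$ set

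$$
P(C_{k+i}=1\mid H_{k+i-1}=u,\ H_{k+i}=u')=\mathbf 1[u=u']\ \frac{\delta\,\omega_i(u)}{\omega_{i-1}(u)} .
$$

For $i=m$, omit the second parent and the indicator. All these entries lie in $[0,1]$.

Let $E_i$ be the event $C_{k+2}=\dots=C_{k+i}=1$, with $E_1$ the sure event. Each $E_i$ has positive probability. The observed distribution determines the vectors

$$
y_i(\delta)=\big(P(C_l=\dots=C_{k+1}=1\mid E_i)\big)_{l=1}^{k+1}.
$$

If $m=1$, then $y_1(\delta)=y_1$. Otherwise the ratios telescope, so $P(H_{k+1}=u\mid E_i)$ is proportional to $\omega_i(u)$. In both cases $y_i(\delta)\to y_i$ as $\delta\to0$.

For each $\delta$, the same observed distribution has a parameterization $P'$ with $|H_k|\le s(k,n)$. By Theorem 1 we may also assume $|H_j|\le B(j+1)$ for $j<k$. In any zigzag, $E_i$ is independent of $H_k$, and $H_k$ separates $C_1,\dots,C_k$ from the remaining observed nodes. Therefore

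$$
y_i(\delta)=\sum_h\phi'_i(h)\,P'(h)\,\hat\pi'_k(h),
\qquad
\phi'_i(h)=P'(C_{k+1}=1\mid H_k=h,E_i).
\tag{6}
$$

The right side is a polynomial in the numbers $\phi'_i(h)$ and the tables of $H_1,\dots,H_k,C_1,\dots,C_k$. After padding with unused states, these range over a compact set that does not depend on $\delta$. Passing to a convergent subsequence as $\delta\to0$ in (6) gives the required tower. Q.E.D.

Call a tower *rigid* if, for each $i<k$, the support of $\mu_{i+1}$ consists of vertices of $Z(\mu_i)$ and contains $\Gamma(\mu_i)$.

**LEMMA 5.** *If $\mu_0,\dots,\mu_k$ is rigid and $\mu'_0,\dots,\mu'_k$ is any tower with $\Gamma(\mu_k)\subseteq Z(\mu'_k)$, then $\mu'_k=\mu_k$.*

**Proof:** Use induction on $k$. The case $k=0$ is trivial. For $x\in\operatorname{supp}\mu_k$ write

$$
\mu_k(x)\hat x=\sum_{x'}\phi(x')\mu'_k(x')\hat x',\qquad0\le\phi\le1 .
\tag{7}
$$

By the last coordinate, (7) expresses $x$ as a convex combination of points of $\operatorname{supp}\mu'_k$. Hence $\operatorname{supp}\mu_k\subseteq Z(\mu'_{k-1})$. This support contains $\Gamma(\mu_{k-1})$, so the induction hypothesis gives $\mu'_{k-1}=\mu_{k-1}$.

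All points $x'$ in (7) therefore lie in $Z(\mu_{k-1})$, of which $x$ is a vertex. Only $x'=x$ can contribute, so $\mu'_k(x)\ge\mu_k(x)$. Both distributions have total mass 1, and hence they are equal. Q.E.D.

### 5.2. A Tower with Many Vertices

Let $V_0$ be the one-point set $\mathbb R^0$. Given $V_k\subset\mathbb R^k$, choose a generic positive distribution $\nu_k$ on it, and let $V_{k+1}$ be the vertex set of $Z(\nu_k)$.

Here *generic* has the following meaning. Let $L$ be the matrix with columns $\hat x$, $x\in V_k$. Consider the finitely many matrices $D$ with rows indexed by $V_k$, entries in $\{0,\pm1\}$, and distinct columns. For each of them, we require $w=\nu_k$ to maximize the rank of $L\operatorname{diag}(w)D$ over all real vectors $w$. Such a choice exists, since it suffices to avoid the zeros of finitely many nonzero homogeneous polynomials.

Put $v_k=|V_k|$. The tower $(\nu_k)$ is rigid. The set $V_{k+1}$ contains the origin and all generators of $Z(\nu_k)$, so $v_{k+1}>v_k$. By induction, $V_k$ has rank $k+1$.

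The sets $V_k$ are not in general position, because zonotopes contain many parallelograms. The key fact is that their degeneracies are bounded independently of $k$.

**LEMMA 6.** *Every subset of $V_k$ of rank $j\ge1$ has at most $B(j)$ points.*

**Proof:** This is clear for $k=0$. Assume it for $V_k$, and take a subset of $V_{k+1}$ of rank $j+1$. Its points correspond to a collection $\mathcal S$ of threshold sets of $V_k$. Fix $S_0\in\mathcal S$, and let $D$ have the columns $\mathbf 1_S-\mathbf 1_{S_0}$ for $S\in\mathcal S$. The columns of $L\operatorname{diag}(\nu_k)D$ are the differences between the chosen points and one of them. This matrix therefore has rank $j$.

Suppose $I\subseteq V_k$ indexes both independent columns of $L$ and independent rows of $D$. Then $L\operatorname{diag}(\mathbf 1_I)D$ has rank $|I|$, so genericity gives $|I|\le j$.

The matroid intersection theorem (Edmonds, 1970) states that the largest common independent set of two matroids on $V$ has size $\min_{\Phi\subseteq V}\{\operatorname{rank}_1(\Phi)+\operatorname{rank}_2(V\setminus\Phi)\}$. It yields a set $\Phi\subseteq V_k$, of some rank $i\le j$, such that the rows of $D$ outside $\Phi$ have rank at most $j-i$.

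We count the sets $S\in\mathcal S$ by their two parts. The indicator vectors of the sets $S\setminus\Phi$ lie in an affine space of dimension at most $j-i$. Such a space projects injectively onto at most $j-i$ coordinates, so there are at most $2^{j-i}$ choices for $S\setminus\Phi$.

The set $S\cap\Phi$ is a threshold set of $\Phi$. If $i\ge1$, the induction hypothesis leaves at most $R(B(i),i)=B(i+1)$ choices for it. If $i=0$, there is $1=B(1)$ choice. By Lemma 1(a),

$$
|\mathcal S|\le2^{j-i}B(i+1)\le B(j+1).
$$

Q.E.D.

To turn this into a lower bound on the number of threshold sets, we use the flag counting argument of Irmatov (2018).

**LEMMA 7.** *If $k\ge1$ and $v_k\ge B(k)$, then*

$$
v_{k+1}\ge2\prod_{j=1}^{k}\Big(\frac{v_k}{B(j)}-1\Big).
$$

**Proof:** Consider the matroid of the vectors $\hat x$, $x\in V_k$, with a linear order on $V_k$. A *broken circuit* is a minimal dependent set with its least element removed. By the theorems of Whitney and Zaslavsky, the number $v_{k+1}$ of regions cut out by the hyperplanes $\hat x^\perp$ equals the number of subsets that contain no broken circuit (Zaslavsky, 1975; Björner, 1992).

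A *flag* is a chain $\emptyset=\Phi_0\subset\Phi_1\subset\dots\subset\Phi_{k+1}=V_k$ in which $\Phi_j$ is a flat of rank $j$. Call it *falling* if $x_j=\min\Phi_j$ lies outside $\Phi_{j-1}$ for every $j$. In that case $x_1>\dots>x_{k+1}$, and these points form a basis that determines the flag.

This basis contains no broken circuit. Otherwise let $x_j$ be the least element of one. The broken circuit lies in $\Phi_j$, and hence so does the element removed from the circuit. That element is smaller than $x_j=\min\Phi_j$, a contradiction. Deleting $x_{k+1}=\min V_k$ from the basis gives a second set with no broken circuit. Thus $v_{k+1}$ is at least twice the number of falling flags.

Now choose the order uniformly at random. The event $\min\Phi_j\notin\Phi_{j-1}$ is independent of the order within $\Phi_{j-1}$. A given flag is therefore falling with probability

$$
\prod_{j=1}^{k+1}\frac{|\Phi_j|-|\Phi_{j-1}|}{|\Phi_j|}.
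$$

By Lemma 6, the product of the denominators is at most $v_k\prod_{j\le k}B(j)$. Summed over all flags, the product of the numerators counts the ordered bases. By Lemma 6 again, there are at least $v_k\prod_{j\le k}(v_k-B(j))$ of these. The expected number of falling flags is thus at least $\prod_{j\le k}(v_k/B(j)-1)$. Q.E.D.

**LEMMA 8.** *The numbers $v_k$ have the values and lower bounds stated in Theorem 2.*

**Proof:** The set $V_1$ has two points. The set $V_2$ consists of the four vertices of a parallelogram, which has 14 threshold sets. Lemma 7 then gives $v_4\ge2\cdot13\cdot6\cdot\frac52=390$.

Put $\ell_k=\log v_k/(k-1)!$. Then $\ell_k\ge\frac12$ for $k\le4$, and $\ell_4>1.43$. Let $k\ge4$ and suppose that $\ell_i\ge\frac12$ for all $i\le k$. For $4\le i\le k$ we claim that

$$
\sum_{j\le i}B(j)\le v_i/2 .
$$

For $i=4$ the sum is 21. For $i\ge5$ it is at most $2B(i)$, and Lemma 1(d) gives $\log(4B(i))\le2+1.6\,(i-2)!\le\frac12(i-1)!$.

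It follows that $\prod_{j\le i}(1-B(j)/v_i)\ge\frac12$, and Lemma 7 gives

$$
v_{i+1}\ge\frac{v_i^{\,i}}{B(1)\cdots B(i)}\qquad(4\le i\le k).
\tag{8}
$$

In particular $v_5\ge390^4/112>2\cdot10^8$. Take logarithms in (8), divide by $i!$, and sum. Since $\sum_{i\ge j}1/i!\le1.2/j!$ for $j\ge5$, we obtain

$$
\begin{aligned}
\ell_{k+1}
&\ge\ell_4-(\log112)\sum_{i\ge4}\frac1{i!}-\sum_{j\ge5}\log B(j)\sum_{i\ge j}\frac1{i!}\\
&\ge1.43-0.36-1.92\sum_{j\ge5}\frac1{j(j-1)}=0.59 .
\end{aligned}
$$

This completes the induction. Q.E.D.

### 5.3. Proof of Theorem 2

For every $N\ge1$ there is a rigid tower, of any length, with

$$
|\operatorname{supp}\mu_i|=\min\{v_i,N\}.
\tag{9}
$$

To construct it, take $\mu_i=\nu_i$ as long as $v_i\le N$. At the first index with $v_i>N$, use the uniform distribution on $N$ points of $V_i$ that include the $v_{i-1}$ generators. From then on, let $\mu_{i+1}$ be uniform on $\Gamma(\mu_i)$.

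Take $N=n-k$ and apply Lemma 4 with $Y=\Gamma(\mu_k)$. By Lemma 5, the resulting tower satisfies $\mu'_k=\mu_k$. Hence $s(k,n)\ge\min\{v_k,n-k\}$. Lemma 8 supplies the remaining assertions. Q.E.D.

## 6. Proof of Theorem 3

### 6.1. The Upper Bound

We follow Rosset et al. (2018). By Lemma 3, the conditional distributions of $(C_1,\dots,C_k)$ given the states of $H_k$ span at most $k+1$ dimensions. Those of $(C_{k+1},\dots,C_n)$ span at most $n-k+1$. The observed distribution is a mixture of their products, which lie in an affine space of dimension less than $(k+1)(n-k+1)$. By Carathéodory's theorem, it is a mixture of at most $(k+1)(n-k+1)$ of them. Q.E.D.

### 6.2. The Lower Bound

We arrange for a single point of $Y$ to force $t+1$ latent states. The device of using perfect correlations to exclude local randomness appears, for Bell scenarios, in Donohue and Wolfe (2015, Appendix B).

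Let $N$ be the minimum in the statement. We may assume $N\ge1$. Put $j=k-t$, and take $\mu_0,\dots,\mu_{j-1}$ from the tower (9). The support of $\mu_{j-1}$ has at most $N$ points. It has at least $N$ threshold sets, because the next level of that tower has $N$ points.

Replace $\mu_{j-1}$ by the uniform distribution on the same support. For $j-1\le i\le k-2$, let $\mu_{i+1}$ be uniform on $\Gamma(\mu_i)\cup\{0\}$. The resulting tower $\mu_0,\dots,\mu_{k-1}$ is rigid.

In each of these $t$ steps $\mu_i$ is uniform, so $\Gamma(\mu_i)$ is an affine copy of $\operatorname{supp}\mu_i$ in a hyperplane that misses the origin. Thus $\operatorname{supp}\mu_{k-1}$ consists of an affine copy of $\operatorname{supp}\mu_{j-1}$ and $t$ further points, each outside the affine hull of all the preceding ones. In suitable linear coordinates,

$$
Z(\mu_{k-1})=Z_0\times[0,1]^t,
$$

where the zonotope $Z_0$ has at least $N$ vertices. Choose $N$ of them, $z_1,\dots,z_N$. Denote the cube coordinates by $\xi_1,\dots,\xi_t$. Choose a point $\xi^*$ of the cube that is not in the convex hull of any $t$ of its vertices.

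Let $\mu_k$ be uniform on the vertices of $Z(\mu_{k-1})$, with mass $\varepsilon$ at each. Then $\varepsilon\hat x\in Z(\mu_k)$ for every $x\in Z(\mu_{k-1})$. Let $Y\subseteq Z(\mu_k)$ consist of

1. the points $\varepsilon\hat x$ for $x\in\Gamma(\mu_{k-1})$;
2. the point $\sum_x\mu_k(x)\hat x$ and the points $\sum_x\xi_l(x)\mu_k(x)\hat x$ for $1\le l\le t$;
3. the points $\varepsilon\hat x$ for $x=(z_i,\xi^*)$, $1\le i\le N$.

There are at most $(N+t)+(t+1)+N\le n-k$ points. Let $\mu'_0,\dots,\mu'_k$ be the tower given by Lemma 4, and write $\mathbb E'$ for expectation under $\mu'_k$.

The points of type 1 show that $\Gamma(\mu_{k-1})$ lies in the convex hull of $\operatorname{supp}\mu'_k$, and hence in $Z(\mu'_{k-1})$. By Lemma 5, $\mu'_{k-1}=\mu_{k-1}$. Therefore $\operatorname{supp}\mu'_k\subseteq Z_0\times[0,1]^t$.

The first point of type 2 has last coordinate 1, so it equals $\mathbb E'\hat x$. This gives $\mathbb E'\xi_l=\frac12$. The point of type 2 indexed by $l$ supplies a function $0\le\phi\le1$ with $\mathbb E'\phi=\mathbb E'[\phi\,\xi_l]=\frac12$. Consequently

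$$
\mathbb E'\big[\phi(1-\xi_l)+(1-\phi)\xi_l\big]=0 .
$$

The integrand is nonnegative, and it is positive whenever $0<\xi_l<1$. Hence $\operatorname{supp}\mu'_k\subseteq Z_0\times\{0,1\}^t$.

Finally, the points of type 3 show that each $(z_i,\xi^*)$ is a convex combination of points of $\operatorname{supp}\mu'_k$. Since $z_i$ is a vertex of $Z_0$, all points in this combination lie in $\{z_i\}\times\{0,1\}^t$. By the choice of $\xi^*$, there are at least $t+1$ of them. These sets are disjoint for different $i$, so

$$
s(k,n)\ge|\operatorname{supp}\mu'_k|\ge N(t+1).
$$

Q.E.D.

## 7. Conclusion

For trees, one cardinality bound preserves both the effective dimension and the represented distributions. For polytrees these requirements differ greatly. Where regularization leaves $r$ states, exact representation on the same graph needs $2^{\Theta((r-2)!)}$ states in the worst case, and that many always suffice. The lower bound holds on sufficiently long binary zigzags. In the middle of a zigzag with $n$ observed nodes, $\Theta(n^2)$ states are needed where regularization leaves about $n/2$.

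Regularization thus remains valid for computing effective dimensions, but an irregular polytree cannot in general be replaced by its regularization during model selection. Our bounds concern exact representation, and they leave open the best constant in the exponent.
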